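# The Blind Spot of Robust Correlograms for Non-causal Time Series with Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the residuals of a wrongly fitted autoregression look uncorrelated to signs, trimmed values and all other odd scores. For Gaussian noise the answer is the infinite-dimensional family of all-pass filters. We prove that for stable noise with exponent $\alpha<2$ essentially one nontrivial filter has this property, among all two-sided linear filters. It is $(1-2az)/(1-az)$ with $|a|^\alpha=1/2$. The restriction extends to infinite variance noise without symmetry or regular variation, and for symmetric noise we also determine the possible noise laws. For $1<\alpha<2$, maximum likelihood in the wrong direction of time converges exactly to the exceptional filter. The trimmed and rank portmanteau tests are then inconsistent for every number of lags, while the test based on ranks of squared residuals is consistent.

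## 1 Introduction

Autoregressive (AR) models with $\alpha$-stable innovations describe series with spikes and bubbles, such as trading volumes (Andrews et al. (2009)) and speculative prices (Gouriéroux and Zakoïan (2017)). Their residuals have no variance, so the residuals are usually transformed before a correlogram is computed. Lee and Ng (2010) trim them and Bouhaddioui and Ghoudi (2012) rank them. Cui, Wu and Fisher (2012) extended both approaches to non-causal models and derived the null distributions of the resulting portmanteau statistics.

Once causality is dropped, a root can be fitted on the wrong side of the unit circle. Replacing a root by its reciprocal turns the residuals into an all-pass process, which ordinary autocorrelations cannot distinguish from independent noise; see Breidt et al. (2001) and Andrews and Davis (2013). Other features of the residuals have therefore been used, including clusters of extremes (Fries and Zakoïan (2019)), nonlinear autocovariances (Gourieroux and Jasiak (2023)) and generalized spectra (Goto and Bernard (2026)). But ranking and trimming are nonlinear too, and there is no reason for them to share the blind spot of the ordinary correlogram. What takes the place of the all-pass filters for robust correlograms?

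The closest earlier results concern reversed time. Weiss (1975) related the reversibility of ARMA processes to normality. Cambanis and Fakhre-Zakeri (1995) connected linear backward regression with semistable noise. Gouriéroux and Zakoïan (2017) and Fries (2022) computed conditional moments of the stable non-causal AR(1), whose bubbles continue with limiting probability $|a|^\alpha$. For finitely many variables, Heyde (1970) showed that conditional symmetry of one linear form given another forces normality, provided no two ratios of coefficients are equal or opposite. Our problem has infinitely many variables and lies entirely in the case that Heyde excludes. To our knowledge it has not been considered before.

We show that for every $\alpha<2$ there is essentially one exceptional filter. No ARMA structure is assumed: the rationality of the filter is part of the conclusion. We then show that the exception affects the tests of Cui et al. (2012) when the parameters are estimated as they propose.

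Section 2 states the classification and its consequences for goodness-of-fit testing. Section 3 gives examples. The proofs are in the Appendix.

## 2 Theoretical Results

### 2.1 Preliminaries

Let $\phi(B)Y_t=Z_t$, where $\{Z_t\}$ is i.i.d. and nondegenerate and $\phi$ has no zeros on the unit circle. If the fitted polynomial converges to $\tilde\phi$, the limiting residuals are

$$U_t=\sum_{j=-\infty}^{\infty}c_jZ_{t-j}, \tag{1}$$

with $c(z)=\sum_j c_jz^j=\tilde\phi(z)/\phi(z)$. In this subsection $\{c_j\}$ is any nonzero real sequence for which (1) converges almost surely.

Call $\{U_t\}$ **odd-white** if

$$\operatorname{Cov}\{g_1(U_0),g_2(U_k)\}=0$$

for all $k\ne0$ and all bounded odd measurable functions $g_1,g_2$. Signs and symmetrically trimmed values are such functions. So are centered ranks when $U_0$ is symmetric. Pairs of different scores occur in the serial rank statistics of Hallin et al. (1985). For centered Gaussian noise, odd-whiteness means that $|c(z)|$ is constant on the unit circle.

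Call the filter **trivial** if it has only one nonzero coefficient. Call it a **doubling filter of index $\alpha$** if

$$c(z)=Cz^l\,\frac{1-2az^d}{1-az^d}=Cz^l\Big(1-\sum_{j\ge1}a^jz^{dj}\Big),\qquad |a|^\alpha=\tfrac12, \tag{2}$$

where $C\neq0$ and $a$ are real and $l$ and $d\ne0$ are integers. The matching condition on the noise is

$$Z_0\overset{D}{=}a(Z_1+Z_2). \tag{3}$$

An $\alpha$-stable law satisfies (3) if it is symmetric, or if it is strictly stable and $a>0$.

**Theorem 1.** *Let $Z_t$ be $\alpha$-stable, $0<\alpha<2$, with any skewness and location. Then $\{U_t\}$ is odd-white if and only if either $c$ is trivial, or $c$ is a doubling filter of index $\alpha$ and (3) holds.*

The reason that (2) works is simple. Let $Y_t=aY_{t-1}+Z_t$ and $W_t=aY_{t-1}$. Under (3), $Z_t$ and $W_t$ are independent and have the same law, while

$$Y_t=Z_t+W_t,\qquad U_t=Y_t-2aY_{t-1}=Z_t-W_t.$$

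Exchanging $Z_t$ and $W_t$ gives

$$(U_t,Y_t,Y_{t+1},\ldots)\overset{D}{=}(-U_t,Y_t,Y_{t+1},\ldots). \tag{4}$$

All later residuals are functions of $Y_t,Y_{t+1},\ldots$. In particular, for stable noise the signs of the residuals are exactly i.i.d. The substance of Theorem 1 is that no other filter works.

Stability is not needed for this rigidity.

**Theorem 2.** *Suppose $E|Z_0|^\eta<\infty$ and $\sum_j|c_j|^\delta<\infty$ for some $0<\delta<\eta\le1$. Put $\alpha=\sup\{u:E|Z_0|^u<\infty\}$.*

*(a) If $\alpha<2$ and $\{U_t\}$ is odd-white, then $c$ is trivial or a doubling filter of index $\alpha$.*

*(b) Let $Z_0$ be symmetric, with any value of $\alpha$. Then $\{U_t\}$ is odd-white if and only if one of the following holds:*

1. *$c$ is trivial;*
2. *$Z_0$ is Gaussian and $|c(z)|$ is constant on the unit circle;*
3. *$\alpha<2$, $c$ is a doubling filter of index $\alpha$, and (3) holds.*

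The summability assumption holds for every ARMA filter. At $\alpha=2$ we have $2a=1/a$, so that (2) is an ordinary all-pass filter. It is the only nontrivial one with a counterpart for $\alpha<2$.

### 2.2 Goodness-of-fit testing

Applying Theorem 1 to $c=\tilde\phi/\phi$, with $\phi(0)=\tilde\phi(0)=1$, gives the following.

**Corollary 1.** *Let the noise be symmetric $\alpha$-stable, $0<\alpha<2$. A fitted polynomial $\tilde\phi\ne\phi$ of any order has odd-white residuals if and only if, for some $d\ge1$ and $|a|^\alpha=1/2$, it arises from $\phi$ by replacing a factor $1-az^d$ by $1-2az^d$, or a factor $1-z^d/a$ by $1-z^d/(2a)$.*

For $\alpha>1$ the replacement moves $d$ roots across the unit circle. For $\alpha<1$ it leaves them on the same side. For $\alpha=1$ it puts them on the circle, so with Cauchy noise no admissible wrong fit is odd-white.

We now recall the statistics of Cui et al. (2012). Let $\hat\rho_k$ and $\hat\pi_k$ be the sample autocorrelations and partial autocorrelations of the trimmed residuals $\hat Z_tI(\hat M^L<\hat Z_t<\hat M^U)$. We take $\hat M^L$ and $\hat M^U$ to be the sample quantiles of orders $\lambda$ and $1-\lambda$, with $0<\lambda<1/2$. With $\tilde r_t$ the rank of $\hat Z_t$ divided by $n$, let

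$$\hat\gamma_k=\frac1n\sum_{t=1}^{n-k}(\tilde r_t-\tfrac12)(\tilde r_{t+k}-\tfrac12),\qquad Q_{rk}=144n\sum_{k=1}^m\hat\gamma_k^2 .$$

The quantities $\hat\gamma_k^*$ and $Q_{rks}$ are defined in the same way from the squared residuals.

One might expect an estimator to miss the single bad coefficient $2a$. In fact maximum likelihood selects it. Let $f(\cdot;\tau)$ be the stable density in the parametrization of Andrews et al. (2009), with $\tau\in\mathcal T=(0,2)\times(-1,1)\times(0,\infty)\times\mathbb R$. Their log-likelihood for a non-causal AR(1) is

$$\sum_{t=1}^n\{\log f(Y_t-bY_{t-1};\tau)+\log|b|\},\qquad |b|>1. \tag{5}$$

**Theorem 3.** *Let $Y_t=aY_{t-1}+Z_t$ with symmetric $\alpha$-stable noise, $1<\alpha<2$ and $|a|^\alpha=1/2$. Let $\tau_0$ be the parameter of the law of $Y_t-2aY_{t-1}$. Let $(\hat b,\hat\tau)$ maximize (5) over a compact subset of $\{|b|>1\}\times\mathcal T$ that has $(2a,\tau_0)$ in its interior. Then $\hat b=2a+O_p(n^{-1/2})$. For every $m$, each of*

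$$\sqrt n(\hat\rho_1,\ldots,\hat\rho_m),\qquad \sqrt n(\hat\pi_1,\ldots,\hat\pi_m),\qquad \sqrt n(\hat\gamma_1,\ldots,\hat\gamma_m)$$

*converges in distribution to a normal vector with mean zero.*

The Ljung–Box, Monti, determinant and weighted statistics of Cui et al. (2012), as well as $Q_{rk}$, are asymptotically quadratic forms in these vectors. A centered normal law gives positive mass to every neighborhood of zero. So each of these tests has limiting power below one, and that power tends to zero with the nominal level, although the fitted model runs in the wrong direction of time. By time reversal, the same happens when the truth is $Y_t=aY_{t+1}+Z_t$ and a causal model is fitted.

The last result concerns the population values $\gamma_k$ and $\gamma_k^*$ of the two rank statistics. They are the limits of $\hat\gamma_k$ and $\hat\gamma_k^*$ whenever the fitted coefficients converge, because the empirical law of the residual pairs then converges weakly to a law with continuous marginals.

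**Theorem 4.** *Let the noise be symmetric $\alpha$-stable, $0<\alpha<2$.*

*(a) Let $c(z)=(1-bz)/(1-az)$ with $0<|a|<1$ and $b\ne a$. Then $\gamma_k\ne0$ for all large $k$, unless $|a|^\alpha=1/2$ and $b=2a$.*

*(b) For any filter and any $k\neq0$, $\gamma_k^*>0$ whenever $c_jc_{j+k}\ne0$ for some $j$.*

Thus among first-order fits, $Q_{rk}$ with enough lags detects every error except the doubling filter. Part (b), a consequence of classical correlation inequalities, shows that $Q_{rks}$ detects the doubling filter at lag one.

Theorems 1 and 2 concern all odd scores together. We do not classify the higher-order filters that escape one particular score.

## 3 Examples

The examples are exact calculations; no simulation is involved. Table 1 lists the exceptional AR(1) models for the exponents used by Cui et al. (2012). The last column is the wrong coefficient missed by the ordinary correlogram. By Theorem 4(a), the rank correlogram detects that one.

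**Table 1.** Wrong coefficients that are not detected.

| $\alpha$ | true $a=2^{-1/\alpha}$ | missed by odd scores, $2a$ | all-pass value, $1/a$ |
|---|---|---|---|
| 1.8 | 0.680 | 1.361 | 1.470 |
| 1.5 | 0.630 | 1.260 | 1.587 |
| 1.2 | 0.561 | 1.122 | 1.782 |
| 0.8 | 0.420 | 0.841 | 2.378 |

The undetected dependence is strong. For (2) with $d=1$, stable noise and $k\geq1$,

$$\lim_{x\to\infty}P(|U_k|>x\mid |U_0|>x)=\frac{\sum_j\min(|c_j|,|c_{j+k}|)^\alpha}{\sum_j|c_j|^\alpha}=2^{-k}.$$

In Theorem 3 the expected log-likelihood of the wrong model is lower than that of the true one by $(2/\alpha-1)\log2$ per observation. Comparing the two likelihoods would therefore reveal the error.

The simulations of Cui et al. (2012) use $\phi(z)=(1-0.8z)(1\mp2z)$. For their four exponents this polynomial has no factor of the kind in Corollary 1, so the phenomenon could not appear there.

Case 3 of Theorem 2(b) also contains noise that is semistable but not stable. An example has characteristic function $\exp\{-\sum_{j\in\mathbb Z}2^j(1-\cos a^jx)\}$.

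## 4 Appendix

The classification rests on three propositions about sequences. Call a nonzero real sequence $h\in\ell^1(\mathbb Z)$ **balanced** if

$$\sum_{j:\,h_{j+k}=xh_j}|h_j|=\sum_{j:\,h_{j+k}=-xh_j}|h_j|\qquad\text{for all }k\ne0,\ x>0. \tag{6}$$

Shifts, nonzero multiples and the reversal of a balanced sequence are balanced. Write $\varepsilon_j=\operatorname{sgn}h_j\in\{0,\pm1\}$, $S=\sum_j|h_j|$ and $H(z)=\sum_jh_jz^j$.

The first step adapts the argument behind Szegő's (1922) theorem on power series with finitely many distinct coefficients.

**Proposition 1.** *A balanced sequence satisfies a nontrivial linear recurrence with constant coefficients for all large $|n|$.*

*Proof.* Summing (6) over $x$ gives

$$\sum_jh_j\varepsilon_{j+k}=S\,I(k=0). \tag{7}$$

Let $\mathcal A$ be the algebra of absolutely convergent Fourier series. It acts on bounded sequences by $(G\varepsilon)_k=\sum_jG_j\varepsilon_{k+j}$, and the left side of (7) is $(H\varepsilon)_k$.

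Since $H$ is continuous and not identically zero, its zeros lie in the interior of a proper closed arc $K$ of the unit circle. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $K$. Hence there is a polynomial $P$ with $P(0)=1$ and $|P|\le1/2$ on $K$.

Let $\omega$ be smooth, supported in $K$, and equal to one near the zeros of $H$. Then $\omega P^N\to0$ in $C^1$, and hence in $\mathcal A$. Fix $N$ with $\|\omega P^N\|_{\mathcal A}<1/4$. As $H$ does not vanish on the support of $1-\omega$, the local form of Wiener's lemma gives $(1-\omega)P^N=GH$ with $G\in\mathcal A$. By (7),

$$(P^N\varepsilon)_k=(\omega P^N\varepsilon)_k+SG_{-k}.$$

Writing $P^N=1+\sum_{i=1}^Mp_iz^i$, we obtain

$$\Big|\varepsilon_k+\sum_{i=1}^Mp_i\varepsilon_{k+i}\Big|<\tfrac12\qquad\text{for large }|k|.$$

So the block $(\varepsilon_{k+1},\ldots,\varepsilon_{k+M})$ determines the integer $\varepsilon_k$, by a rule independent of $k$. There are finitely many blocks, so $\varepsilon$ is eventually periodic as $k\to-\infty$. By reversal the same holds as $k\to+\infty$.

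Let $D$ be a common period. Then $e_k=\varepsilon_{k+D}-\varepsilon_k$ has finite support, and (7) yields

$$H(z)\sum_ke_kz^{-k}=S(z^D-1).$$

Thus $e\ne0$, and comparing coefficients gives the recurrence. ∎

**Proposition 2.** *The support of a balanced sequence is the disjoint union of a finite set and finitely many progressions $\{n_i+mL_i:m\ge0\}$, with $L_i\ne0$, on which $h_{n_i+mL_i}=h_{n_i}\rho_i^m$ and $0<\rho_i<1$.*

*Proof.* By reversal it suffices to treat large positive indices. Shift and scale so that $h_0=1$, $|h_j|\le1$ for all $j$, and $|h_j|<1$ for $j<0$. Choose a finite subset $J$ of the support, with $0\notin J$, such that $\sum_{j\notin J\cup\{0\}}|h_j|<1$.

Suppose $n\ne0$ and $h_n\ne0$, and use (6) with $k=n$ and $x=|h_n|$. The index $0$ contributes $1$ to one side, so the other side must contain an index from $J$. Therefore

$$h_n\prod_{j\in J}(h_{n+j}+h_jh_n)=0\qquad(n\ne0). \tag{8}$$

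By Proposition 1, $h_n=\sum_ip_i(n)\lambda_i^n$ for large $n$, with polynomials $p_i$ and nonzero $\lambda_i$. As is usual for recurrence sequences, choose $D$ so that the numbers $\lambda_i^D$ generate a torsion-free group. The sequences $m^r\lambda^m$, with $r\geq0$ and $\lambda$ in this group, are linearly independent on every half-line. They therefore span a Laurent polynomial ring over $\mathbb C[m]$, which is an integral domain. Hence on each residue class modulo $D$, one fixed factor in (8) vanishes for all large $n$.

Call a class live if $h$ is not eventually zero on it. For a live class $r$ there is $j(r)\in J$ with

$$h_{n+j(r)}=-h_{j(r)}h_n\qquad\text{for all large }n\equiv r.$$

The class $r+j(r)$ is then live as well, and iteration leads to a cycle of classes. Going once around the cycle gives $h_{n+L}=\rho h_n$ for large $n$ in a class of the cycle. Here $L\equiv0 \pmod D$ is the sum of the steps $j$, and $\rho$ is the product of the numbers $-h_j$. The same relation holds on $r$, where $h$ is eventually a shifted multiple of $h$ on that class.

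If $L=0$, then $\rho=1$. Every step would then have $|h_j|=1$, and so $j>0$, which contradicts $L=0$. Hence $L\ne0$. After inverting the relation if necessary and applying it twice, we may take $L>0$ and $\rho>0$. Summability gives $\rho<1$. Splitting $r$ into classes modulo $L$ completes the proof. ∎

**Proposition 3.** *If $h$ is balanced, then $H$ is a monomial or*

$$H(z)=h_lz^l\Big(1-\sum_{m\ge1}w^mz^{dm}\Big)$$

*with $w=\pm1/2$ and $d\ne0$.*

*Proof. Step 1: a rational identity.* Give $\mathbb Z\times(0,\infty)$ the group law $(j,u)(j',u')=(j+j',uu')$, and let $v$ denote the second coordinate. Let $\Lambda=\{(j,|h_j|):h_j\ne0\}$, and let $\varepsilon(x)$ be the sign attached to $x\in\Lambda$. By Proposition 2, the group $\Gamma$ generated by $\Lambda$ is finitely generated. It is torsion-free, so $\mathbb C[\Gamma]$ is a Laurent polynomial ring and has unique factorization. In its field of fractions define

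$$R=\sum_{x\in\Lambda_0}\varepsilon(x)x+\sum_i\frac{\varepsilon(x_i)x_i}{1-y_i}.$$

Here $\Lambda_0$ is the finite part of $\Lambda$, $x_i=(n_i,|h_{n_i}|)$ and $y_i=(L_i,\rho_i)$.

For a unitary character $\chi$ of $\Gamma$ and $0<s\le1$, we can evaluate $R$ at the homomorphism $v^s\chi$. Summing the geometric series gives

$$R(v^s\chi)=\sum_{x\in\Lambda}\varepsilon(x)v(x)^s\chi(x),\qquad |R(v^s\chi)|=O(1/s). \tag{9}$$

In $|R(v^{1/2}\chi)|^2$, the coefficient of $\chi(k,u)$ is

$$u^{1/2}\sum_{j:\,|h_{j+k}|=u|h_j|}|h_j|\varepsilon_j\varepsilon_{j+k}.$$

By (6) this vanishes unless $(k,u)=(0,1)$. So $|R(v^{1/2}\chi)|^2=S$ for all $\chi$.

Let $*$ be the $\mathbb C$-linear involutive automorphism given by $x^*=v(x)x^{-1}$. Then $R^*(v^{1/2}\chi)$ is the complex conjugate of $R(v^{1/2}\chi)$. A Laurent polynomial that vanishes at all the points $v^{1/2}\chi$ is zero, so

$$RR^*=S. \tag{10}$$

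*Step 2: factorization.* Each $y_i$ is a positive power of a primitive element $X$ of $\Gamma$ with $v(X)<1$. Thus $1-y_i$ is a product of distinct irreducible factors $1-\zeta X$, with $\zeta$ a root of unity. Different pairs $(\zeta,X)$ give nonassociated factors. In lowest terms, therefore,

$$R=P/Q,\qquad Q=\prod_{i=1}^N(1-\zeta_iX_i),$$

with distinct pairs $(\zeta_i,X_i)$. Since $R$ has rational coefficients, Galois conjugation permutes these factors. In particular $Q$ has rational coefficients.

By (10), $PP^*=SQQ^*$. Hence $Q$ divides $P^*$, that is, $P=VQ^*$. Then $VV^*=S$, so $V$ is a unit. Also $(1-\zeta X)^*$ is a unit times $1-\bar\zeta X/v(X)$. It follows that

$$R=Cx_0\prod_{i=1}^N\frac{1-q_i\zeta_iX_i}{1-\zeta_iX_i},\qquad q_i=1/v(X_i)>1, \tag{11}$$

for a constant $C\neq0$ and some $x_0\in\Gamma$. If $N=0$, then $H$ is a monomial. Assume $N\ge1$.

*Step 3: all the $X_i$ coincide.* Suppose $X_1\ne X_2$. They are primitive and not inverse to each other, so they are independent. Choose $\chi$ with $\zeta_1\chi(X_1)=\zeta_2\chi(X_2)=1$, evaluate (11) at $v^s\chi$, and let $s\downarrow0$. The numerators stay away from zero because $q_i>1$. The denominators are bounded, and two of them are $O(s)$. So $|R(v^s\chi)|$ is at least a constant times $s^{-2}$, which contradicts (9).

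*Step 4: the coefficients.* We now have $R=Cx_0E(X)$, where

$$E(X)=\frac{Q(qX)}{Q(X)}=q^N+\sum_{i=1}^N\frac{A_i}{1-\zeta_iX}=\sum_{m\ge0}e_mX^m.$$

Comparing Fourier coefficients with (9) and using $e_0=1$, we find $C=\pm1$ and $e_m\in\{0,\pm1\}$. Take $m\geq1$ with $\zeta_i^m=1$ for all $i$. Then $e_m=\sum_iA_i=1-q^N<0$, so $q^N=2$.

Let $\beta X^\nu$ be the first nonconstant term of $Q$. Then $e_\nu=\beta(q^\nu-1)$ with $\beta$ rational and nonzero, so $2^{\nu/N}$ is rational. This forces $\nu=N$, and hence $Q=1+\beta X^N$ with $\beta=\pm1$. Therefore

$$R=\pm x_0\Big(1-\sum_{m\ge1}(-\beta)^mX^{Nm}\Big),\qquad X^N=(d,\tfrac12).$$

Finally $d\ne0$, because $\Lambda$ has at most one point over each integer. ∎

**Proof of Theorem 1.** *Sufficiency.* For the filter (2), the subsequences of $\{U_t\}$ in different classes modulo $d$ are independent. Each is a multiple of the process with $C=1$, $l=0$, $d=1$, possibly reversed. We use this normalization from now on.

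Iterating (3) gives $Z_0\overset{D}{=}aZ_1+\cdots+a^nZ_n+a^nZ_{n+1}$. Letting $n\to\infty$ yields $Z_0\overset{D}{=}W_0$. So (4) holds, and it implies odd-whiteness. This argument does not use stability. Conversely, $Z_0\overset{D}{=}W_0$ implies (3), because $W_0=a(Z_{-1}+W_{-1})$.

*Necessity of (2).* Take the noise to have unit scale. Convergence of (1) implies $\sum_j|c_j|^\alpha<\infty$. Put

$$N_k(s,t)=\sum_j|sc_j+tc_{j+k}|^\alpha .$$

For $r>0$, the characteristic function of $sU_0+tU_k$ at $r$ is $\exp\{-r^\alpha N_k(s,t)+i\theta(r)\}$. The phase has the form $\theta(r)=A_1r^\alpha+A_2r$, or $A_1r\log r+A_2r$ if $\alpha=1$. The equation $\operatorname{Cov}(\sin rsU_0,\sin rtU_k)=0$ reads

$$e^{-r^\alpha N_k(s,-t)}\cos\theta_--e^{-r^\alpha N_k(s,t)}\cos\theta_+=2e^{-r^\alpha\{N_k(s,0)+N_k(0,t)\}}\sin\theta_1\sin\theta_2, \tag{12}$$

with four such phases. As $r\downarrow0$, the product of any two phases is $o(r^\alpha)$. Hence

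$$N_k(s,t)=N_k(s,-t)\qquad\text{for all }s,t\text{ and all }k\ne0. \tag{13}$$

The function $e^{-N_k}$ is the characteristic function of a symmetric $\alpha$-stable vector. For $\alpha<2$ its symmetric spectral measure is unique (Samorodnitsky and Taqqu (1994), Theorem 2.4.3). That measure gives the line of slope $x$ the mass

$$(1+x^2)^{\alpha/2}\sum_{j:\,c_{j+k}=xc_j}|c_j|^\alpha .$$

By (13) the slopes $x$ and $-x$ have equal mass. So $h_j=\operatorname{sgn}(c_j)|c_j|^\alpha$ is balanced. Proposition 3 shows that $c$ is trivial or has the form (2).

*Necessity of (3).* For the normalized doubling filter, $N_1(1,0)+N_1(0,1)=4$, while

$$N_1(1,\pm1)=1+|1-a|^\alpha+|1+a|^\alpha\le1+2(1+a^2)^{\alpha/2}<4 .$$

So (12) with $k=s=t=1$ becomes, for some $\kappa>0$,

$$\sin\frac{\theta_++\theta_-}{2}\,\sin\frac{\theta_+-\theta_-}{2}=e^{-\kappa r^\alpha}\sin^2\theta_1 .$$

For large $T$, a phase that is not identically zero is monotone on $[T,2T]$, its derivative varies there by a bounded factor, and its increment diverges. The proportion of $[T,2T]$ on which its sine is smaller than $\epsilon$ in modulus is therefore $O(\epsilon)+o(1)$.

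The left side above tends to zero, so one of its two phases must vanish identically. Then $\theta_1\equiv0$. Now $\theta_1$ is the phase of $Z_0$ minus that of $W_0$, and these two variables have the same scale. Hence $Z_0\overset{D}{=}W_0$. ∎

**Proof of Theorem 2.** (a) We use Mellin transforms in the manner of Linnik; see Kagan et al. (1973). Let $\varphi$ be the characteristic function of $Z_0$ and let $\psi=1-\operatorname{Re}\varphi\ge0$. Choose $p$ with

$$\max(\delta,\alpha/2)<p<\min(\alpha,1).$$

Then $|1-\varphi(x)|=O(|x|^p)$. For $b\in\ell^\delta$ and $0<r\le1$ it follows that

$$\prod_j\varphi(rb_j)=1-\sum_j\{1-\varphi(rb_j)\}+O(r^{2p}).$$

Fix $k\neq0$ and put $b_j^\pm=|sc_j\pm tc_{j+k}|$, with $(s,t)$ scaled so that all $b_j^\pm\le1$. Since $E\sin(rsU_0)E\sin(rtU_k)=O(r^{2p})$, odd-whiteness gives

$$\sum_j\{\psi(rb_j^+)-\psi(rb_j^-)\}=O(r^{2p}). \tag{14}$$

Let $M(u)=\int_0^1\psi(r)r^{-u-1}dr$. For $0<u<2$ this is finite exactly when $E|Z_0|^u<\infty$, so its abscissa of convergence is $\alpha$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence (Widder (1941), Chapter II, Theorem 5b). Thus $M$ is singular at $u=\alpha$.

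For $0<b\le1$ and $\delta<\operatorname{Re}u<\alpha$,

$$\int_0^1\psi(br)r^{-u-1}dr=b^uM(u)-\int_b^1\psi(x)(b/x)^u\,\frac{dx}{x}.$$

The last integral is entire in $u$. It is $O(b^\delta)$ uniformly in $\operatorname{Re}u\ge\delta$, because $p>\delta$. Put

$$\Delta(u)=\sum_j\{(b_j^+)^u-(b_j^-)^u\},$$

which is analytic for $\operatorname{Re}u>\delta$. Transforming (14) shows that $\Delta M$ extends analytically to $\delta<\operatorname{Re}u<2p$. This strip contains $\alpha$, so $\Delta(\alpha)=0$. This is (13), and the conclusion follows as in the proof of Theorem 1.

(b) Sufficiency is clear in cases 1 and 2 and was proved above in case 3. For necessity, note that $\varphi$ is now real. Odd-whiteness, applied to sines, says that

$$\prod_j\varphi(sc_j+tc_{j+k})\quad\text{is even in }t\text{ for each }k\ne0. \tag{15}$$

Assume that $c$ is not trivial.

*Suppose $\alpha<2$.* By (a), $c$ is a doubling filter, which we normalize. Then $U_0=Z_0-W_0$ and $U_1=Z_1-a(Z_0+W_0)$. Let $\varphi_W$ be the characteristic function of $W_0$. By (15),

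$$\varphi(t)\{\varphi(s-at)\varphi_W(s+at)-\varphi(s+at)\varphi_W(s-at)\}=0 .$$

Let $t_0\le\infty$ be the first positive zero of $\varphi$. For real $x$ with $|x|\le t_0$, the product $\varphi_W(x)=\prod_{j\ge1}\varphi(a^jx)$ is positive. Taking $t$ small in the last display shows that $\varphi/\varphi_W$ is locally constant there, and so equal to one. This forces $t_0=\infty$ and $\varphi=\varphi_W$, which gives (3).

*Suppose $\alpha\ge2$.* Near zero, $L=-\log\varphi$ is continuously differentiable and $L'(x)=O(|x|^\delta)$. Let $K(s)=\sum_jL(sc_j)$. As in the study of linear regressions by Cambanis and Fakhre-Zakeri (1995), differentiate (15) at $t=0$. For small $s$ this gives

$$\sum_jc_{j+k}L'(sc_j)=K'(s)\,I(k=0). \tag{16}$$

If $c$ had finite support, taking $k$ equal to the diameter of the support would give $L'\equiv0$ near zero, which is impossible. So there are indices with $0<|c_i|<|c_j|$.

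Equation (16) says that $c(z)\sum_mL'(sc_m)z^{-m}=K'(s)$ on the unit circle. As $K'\not\equiv0$, $c$ has no zeros there, and $L'(sc_m)=e_mK'(s)$, where $1/c(z)=\sum_me_mz^{-m}$. Integration gives $L(sc_m)=c_me_mK(s)$. Hence $L(\vartheta x)=\kappa L(x)$ for small $x$, with $\vartheta=|c_i/c_j|$ and some $\kappa>0$.

As $x\to0$, $L(x)/x^2\to EZ_0^2/2\in(0,\infty]$, while $L(x)=O(|x|^u)$ for every $u<2$. Iterating the relation therefore gives $\kappa=\vartheta^2$, and then $L(x)/x^2$ is constant near zero. So $Z_0$ is Gaussian, and (15) says that $\{U_t\}$ is uncorrelated. ∎

**Proof of Theorem 3.** *Step 1: the estimator.* Put $U_t=Z_t-W_t$, $x=2a/b-1$ and

$$V_t(x)=\frac{2a}{b}(Y_t-bY_{t-1})=U_t+xY_t=(1+x)Z_t-(1-x)W_t.$$

Let $\tau$ now parametrize the law of this rescaled residual, and let $\ell=\log f$. Up to a constant, (5) equals $\sum_t\ell(V_t(x);\tau)$. We have $V_t(x)\overset{D}{=}s(x)U_0$, where

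$$s(x)^\alpha=\tfrac12(|1+x|^\alpha+|1-x|^\alpha).$$

Since $\alpha>1$, $s(x)>1$ for $x\ne0$. Also $s'(0)=0$ and $s''(0)=\alpha-1$.

We use the following facts from Andrews et al. (2009, Sections 2 and 3). The function $\ell(u;\tau)$ is smooth and the Fisher information for $\tau$ is nonsingular. Locally uniformly in $\tau$, every derivative of $\ell$ of order one or two that involves $i$ differentiations in $u$ is $O\{(1+|u|)^{-i}\log^2(2+|u|)\}$.

By the information inequality,

$$E\ell(V_0(x);\tau)\le E\ell(U_0;\tau_0)-\log s(x),$$

with equality only if $f(\cdot;\tau)$ is the density of $V_0(x)$. So $(0,\tau_0)$ is the unique maximizer, and the uniform ergodic theorem gives consistency.

If $|U_0|\le|Y_0|/2$, then both $|Z_0|$ and $|W_0|$ are at least $|Y_0|/4$. Consequently

$$\sup_{|x|\le1/4}\frac{|Y_0|}{1+|V_0(x)|}\le4+4\min(|Z_0|,|W_0|).$$

The right side has moments of all orders below $2\alpha$, and $2\alpha>2$. Hence the Hessian has an integrable envelope near $(0,\tau_0)$, and the score has a moment of order greater than two.

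The expected Hessian is block diagonal, because $(Y_0,U_0)\overset{D}{=}(-Y_0,U_0)$. Writing $\ell'$ for $\partial_u\ell(\cdot;\tau_0)$, its $xx$ entry is $s''(0)E\{U_0\ell'(U_0)\}=-(\alpha-1)$. The chain $\{Y_t\}$ has a positive continuous transition density and satisfies a geometric drift condition for $1+|y|$, so it is geometrically $\beta$-mixing. The usual Taylor expansion now gives

$$\sqrt n\,\hat x=\frac{1}{(\alpha-1)\sqrt n}\sum_{t=1}^nY_t\ell'(U_t)+o_p(1)=O_p(1). \tag{17}$$

The summands have mean zero by (4).

*Step 2: the empirical process.* Consider the functions $g_1(V_t(x))g_2(V_{t+k}(x))$, where $|x|\le1/4$ and the $g_i$ have uniformly bounded supremum and total variation. If $g$ is nondecreasing and $|x-x'|\le\kappa$, then $g(V_t(x))$ lies between the two values $g(V_t(x')\pm\kappa|Y_t|)$. These differ in $L^1$ by at most a constant times

$$\sup_uP(|V_t(x')-u|\le\kappa|Y_t|)=O(\kappa^{1/2}).$$

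Bounded monotone functions have $L^4$ bracketing entropy $O(1/\epsilon)$ under every law (van der Vaart and Wellner (1996), Theorem 2.7.5). Using a grid of mesh $\kappa=\epsilon^8$ for $x$, our class also has $L^4$ bracketing entropy $O(1/\epsilon)$. Under geometric $\beta$-mixing, a class with a finite $L^4$ bracketing integral has an empirical process that is asymptotically tight and $L^4$-equicontinuous (Doukhan et al. (1995)).

With probability tending to one, $V_t(\hat x)$ is a positive multiple of $\hat Z_t$, so it gives the same statistics. Let $F_n$ be its empirical distribution function, and let $F$ be the distribution function of $U_0$. Tightness and (17) give $\sup|F_n-F|=O_p(n^{-1/2})$, and the sample quantiles converge at the same rate.

Let $\hat g$ be either $F_n-1/2$ or the estimated trimming function, and let $g$ be its odd limit. For nonrandom arguments put $T_k(x,g)=E\{g(V_0(x))g(V_k(x))\}$. Since $T_k(0,g)=0$, equicontinuity gives

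$$\frac1n\sum_t\hat g(V_t(\hat x))\hat g(V_{t+k}(\hat x))=\frac1n\sum_tg(U_t)g(U_{t+k})+T_k(\hat x,\hat g)+o_p(n^{-1/2}). \tag{18}$$

*Step 3: the mean term.* The law of $(U_0,U_k)$ is unchanged when either coordinate changes sign. Hence

$$T_k(0,\hat g)=T_k(0,\hat g-g)=O_p(n^{-1}).$$

For ranks the last bound follows from the rate of $F_n$. For trimming it holds because $(U_0,U_k)$ has a bounded density and $\hat g-g$ is supported on intervals of length $O_p(n^{-1/2})$.

Next, $V_k(x)$ is the sum of $-(1-x)a^kY_0$ and a symmetric stable variable that is independent of $(Z_0,W_0)$ and has a positive scale, smooth in $x$. So $(V_0(x),V_k(x),Y_0)$ has the law of $A(x)\xi$, where $\xi$ consists of three independent copies of $Z_0$ and the matrix $A(x)$ is smooth and invertible. The density $p$ of $\xi$ satisfies $\int(1+|\xi|)|\nabla p(\xi)|\,d\xi<\infty$, since $\alpha>1$. The density of $A(x)\xi$ is therefore differentiable in $L^1$. It follows that, for a constant $\kappa_k$,

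$$T_k(\hat x,\hat g)=\kappa_k\hat x+o_p(n^{-1/2}).$$

Combining this with (17), (18) and the central limit theorem for mixing sequences gives a centered normal limit, jointly in $k\le m$. This proves the claim for $\hat\gamma_k$.

For $\hat\rho_k$, the mean of the trimmed values is $O_p(n^{-1/2})$, so centering is negligible, and their sample variance tends to $Eg(U_0)^2>0$. Finally, the Durbin–Levinson formula gives $\hat\pi_k=\hat\rho_k+O_p(n^{-1})$. ∎

**Proof of Theorem 4.** (a) Put $\theta=1-b/a\ne0$ and $w=|a|^\alpha/(1-|a|^\alpha)$. Then

$$U_0=Z_0+\theta W_0,\qquad Y_0=Z_0+W_0,\qquad W_0\overset{D}{=}w^{1/\alpha}Z_0.$$

Also $U_k-\theta a^kY_0$ is symmetric stable and independent of $(Z_0,W_0)$, and its scale converges as $k\to\infty$. Let $g+1/2$ and $G+1/2$ be the distribution functions of $U_0$ and $Z_0$. Integrating out the independent part of $U_k$ gives

$$\gamma_k=\Psi(\theta a^k/s_k),\qquad \Psi(y)=E\{g(U_0)G(yY_0)\},$$

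where $s_k$ has a positive finite limit. Since $\Psi$ is odd, it suffices to show that $\Psi(y)\ne0$ for small $y>0$.

The densities of $Z_0$, $W_0$ and $Y_0$ are asymptotic to multiples of $v^{-\alpha-1}$, in the ratio $1:w:1+w$. So, given $Y_0=v\to\infty$, $W_0$ stays bounded with limiting probability $1/(1+w)$, and $Z_0$ stays bounded with limiting probability $w/(1+w)$. Hence

$$\mu(v):=E\{g(U_0)\mid Y_0=v\}\to\frac{1+w\operatorname{sgn}\theta}{2(1+w)}.$$

Suppose this limit is nonzero. With $f_Y$ the density of $Y_0$,

$$\Psi(y)=\int_0^\infty2\mu(v)f_Y(v)G(yv)\,dv,\qquad 2\mu(v)f_Y(v)\sim\kappa v^{-\alpha-1},\quad\kappa\ne0.$$

As $y\downarrow0$ there are three cases.

- If $\alpha<1$, then $\Psi(y)\sim\kappa y^\alpha\int_0^\infty G(v)v^{-\alpha-1}dv$.
- If $\alpha=1$, then $\Psi(y)\sim\kappa G'(0)\,y\log(1/y)$.
- If $\alpha>1$, then $\Psi(y)=A_1y+\{A_2+o(1)\}y^\alpha$, where $A_2=\kappa\int_0^\infty\{G(v)-G'(0)v\}v^{-\alpha-1}dv$. Here $A_2\ne0$, because $G'$ has its strict maximum at zero.

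In each case $\Psi(y)\ne0$ for small $y>0$.

If the limit is zero, then $w=1$, so $|a|^\alpha=1/2$. Exchanging $Z_0$ and $W_0$ gives

$$2\Psi(y)=E[\{g(Z_0+\theta W_0)+g(W_0+\theta Z_0)\}G(yY_0)].$$

As $g$ is odd and strictly increasing, the term in braces has the sign of $(1+\theta)Y_0$. Thus $\Psi(y)\ne0$ unless $\theta=-1$, that is, unless $b=2a$.

(b) Write $Z_j=A_j^{1/2}N_j$, with independent positive $(\alpha/2)$-stable variables $A_j$ and standard normal variables $N_j$. Given $A=(A_j)$, the pair $(U_0,U_k)$ is centered Gaussian. By Šidák's (1967) inequality, for $x,y>0$,

$$P(|U_0|\le x,|U_k|\le y\mid A)\ge P(|U_0|\le x\mid A)\,P(|U_k|\le y\mid A).$$

Both factors on the right are nonincreasing in every $A_i$. If $c_jc_{j+k}\neq0$, both are strictly decreasing in $A_{-j}$. Given $A_{-j}$, their covariance is nonnegative, since independent variables are associated (Esary et al. (1967)). Their conditional means are strictly decreasing in $A_{-j}$ and so have positive covariance. Hence

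$$P(|U_0|\le x,|U_k|\le y)>P(|U_0|\le x)P(|U_k|\le y).$$

The integral of the difference with respect to the law of $|U_0|$, in each variable, is $\gamma_k^*$. ∎
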